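# Optimal One-Sided Noise: A Short Proof and a Corrected Last Atom

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Wan, Shi and Devadas (CCS 2025, Theorem 1) give a closed form for a non-negative noise that minimizes every moment under $(\epsilon,\delta)$-differential privacy at sensitivity 1. We give a short, self-contained proof for all $\epsilon>0$ and $0<\delta<1$. Adding one constant to the tail probabilities removes $\delta$ from the privacy constraints, and two geometric progressions then give both the optimal noise and its optimality.

The published statement needs one correction. It holds verbatim when its turning point is an integer, but in general it is false: the last atom must be cut short and the normalizing constant adjusted. We prove the corrected theorem with no additional hypothesis. The optimum is unique, so our theorem contains every true instance of the published one.

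**Keywords:** One-Sided Noise, Differential Privacy, Stochastic Dominance

## 1 Introduction

Padding is a standard way to hide a count. A system can send dummy messages or store dummy records, but it usually cannot discard real ones. The noise must then be non-negative, and the question is how little of it Differential Privacy (DP) permits.

Xiao, Wan, Shi and Devadas [10] study this question for several privacy notions. Our subject is their Theorem 1, on a single DP release. It says that one bounded distribution, which rises geometrically and then falls geometrically, minimizes all moments at once.

Their proof compares individual probability masses, using two auxiliary lemmas, two further inductions and an argument by contradiction. Another proof can be assembled from work on private hypothesis tests [2] and partition selection [4]. That route solves a piecewise recurrence and passes through a continuous noise distribution.

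### 1.1 Our Contributions

**A short proof.** We iterate one linear inequality up to the turning point and another after it. The resulting bound is the tail of a distribution, whose privacy follows from inspecting three atoms. The proof (Appendix A) invokes no outside result. Section 4.2 compares it with both earlier routes.

**A corrected statement.** We give a counterexample to the published formula (Section 3) and prove the correct one for all parameters (Theorem 1). The correction keeps the published turning point, the range of the normalizing constant and the two possible endpoints. Proposition 1 describes when the formulas agree.

## 2 Preliminaries

Throughout, $\epsilon>0$, $0<\delta<1$, $a=e^\epsilon$ and $x_+=\max\{x,0\}$.

**Definition 1 (Differential Privacy [6]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in S)\le a\Pr(\mathcal M(X')\in S)+\delta$ for all adjacent datasets $X,X'$ and all events $S$.

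As in [10, Section 4], the mechanism is $\mathcal F(X)+Z$, where $\mathcal F$ is integer-valued with sensitivity 1 and $Z$ is independent of the data. Adjacent datasets shift the output by $0$ or $\pm1$, so DP is the following condition on $Z$.

**Definition 2 (Admissible Noise).** A real random variable $Z\ge0$ is *admissible* if, for every Borel set $S$,

$$\Pr(Z\in S)\le a\Pr(Z+1\in S)+\delta,\qquad \Pr(Z+1\in S)\le a\Pr(Z\in S)+\delta. \tag{1}$$

An admissible noise need not be bounded or integer-valued. If $Z$ is integer-valued with masses $p_i$, then maximizing over $S$ turns (1) into

$$\sum_{i\in\mathbb Z}(p_i-ap_{i-1})_+\le\delta,\qquad \sum_{i\in\mathbb Z}(p_i-ap_{i+1})_+\le\delta. \tag{2}$$

## 3 A Lesson from a Five-Point Noise

The turning point in [10] is

$$\omega_0=\frac1\epsilon\log\Big(\frac{2}{a+1}+\frac{a-1}{\delta(a+1)}\Big),\qquad \omega=\lceil\omega_0\rceil. \tag{3}$$

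Their theorem displays $\omega_0$, and the discussion after it rounds up. The distribution claimed to be optimal is

$$\tilde p_i=\begin{cases}\delta a^i, & 0\le i<\omega,\\ \delta\,\tilde c\,a^{2\omega-i}, & \omega\le i\le N,\end{cases} \tag{4}$$

where $N\in\{2\omega-1,2\omega\}$ and $\tilde c\in[a^{-2},1]$ makes the total mass 1.

Take $a=2$ and $\delta=0.16$, so that $\omega_0=\log_2(11/4)$ and $\omega=2$. The choice $N=3$ violates (2), since its last atom is $13/75>\delta$. Leaving $\omega_0$ unrounded is no better: the support then ends by $i=2$, with mass $0.52$ left for that point. The only candidate is therefore $N=4$.

**Table 1: Two noises for $a=2$, $\delta=0.16$.**

| | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | Mean | Second moment |
|---|---|---|---|---|---|---|---|
| Formula (4) | 0.16 | 0.32 | 52/175 | 26/175 | 13/175 | 1.657… | 4.034… |
| Theorem 1 below | 0.16 | 0.32 | 0.34 | 0.17 | 0.01 | 1.55 | 3.37 |

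The second row is admissible, because the two sums in (2) are $0.16$ and $0.15+0.01$. Hence (4) is not optimal. We make two observations.

**DP charges only the excess.** The proof in [10, Appendix B] assumes that DP bounds the whole mass of $\{i:p_i>ap_{i+1}\}$ by $\delta$, and likewise for $\{i:p_i>ap_{i-1}\}$. Condition (2) is weaker. In the second row, the first set has mass $0.18$.

**The stronger requirement does not restore (4).** The distribution $(0.16,0.32,0.32,0.16,0.02,0.01,0.005,\dots)$, continued by halving, gives each of those sets mass exactly $0.16$. Its mean is $1.64$, still below that of (4).

## 4 Positive Noise for a Single Release

### 4.1 The Optimal Noise

**Theorem 1 (Smallest Admissible Noise).** *Let $\omega_0,\omega$ be as in (3), and set*

$$c=\frac{(a+1)a^{\omega_0-\omega}-1}{a},\qquad \omega'=\begin{cases}2\omega, & ac>1,\\ 2\omega-1, & ac\le1.\end{cases} \tag{5}$$

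*Then $a^{-2}<c\le1$, and the masses*

$$p_i=\begin{cases}\delta a^i, & 0\le i<\omega,\\ \delta\,c\,a^{2\omega-i}, & \omega\le i<\omega',\\ 1-\sum_{j<\omega'}p_j, & i=\omega'\end{cases} \tag{6}$$

*define an admissible noise $Z^*$. Every admissible $Z$ satisfies $\Pr(Z\ge x)\ge\Pr(Z^*\ge x)$ for all $x\ge0$. For every $k>0$, (6) is the unique admissible distribution with minimal $k$-th moment.*

The proof is in Appendix A. Its idea is that $\eta=\delta/(a-1)$ turns the constraint $y\le ax+\delta$ into $y+\eta\le a(x+\eta)$. After adding $\eta$, the left tail of an admissible noise grows by at most a factor $a$ per step, and the right tail shrinks by at most that factor.

We may switch from the first bound to the second at any index and still obtain a valid lower bound. We switch at $\omega$ and check that the bound is attained. Thus we never have to decide which constraint is stronger at a given step.

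Theorem 1 also settles the range restriction: an admissible noise on $[0,R]$ exists exactly when $R\ge\omega'$, and $Z^*$ is then optimal.

**Proposition 1 (Agreement with the Published Formula).** *If $c\in\{1,1/a\}$, then (6) has the form (4). This includes every case in which $\omega_0$ is an integer. Conversely, if a distribution of the form (4) is optimal for some moment, then it equals (6), and either $\omega=1$ or $c\in\{1,1/a\}$.*

The proof is in Appendix B.

### 4.2 Comparisons

The closest earlier work concerns the recurrence

$$\pi_0=0,\qquad \pi_{n+1}=\min\{a\pi_n+\delta,\ 1-(1-\pi_n-\delta)/a,\ 1\}. \tag{7}$$

Desfontaines, Voss, Gipson and Mandayam [4] show that (7) gives the optimal partition selection probabilities, and they solve it in closed form. Earlier, Awan and Slavković [2, Lemma 6.1] identified its solution with a shifted distribution function of their continuous Tulap noise, whose privacy is their Theorem 4.3.

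The numbers $\Pr(Z^*<n)$ equal $\pi_n$, so the extremal sequence is due to these authors. Rounding a shifted Tulap variable and combining their results also yields the optimal one-sided noise. We have not seen this deduction written out, but it is the simplest earlier route we know.

**Table 2: What each argument uses.**

| Step | Xiao et al. [10] | Route through [2, 4] | Appendix A |
|---|---|---|---|
| Lower bound | Decay lemma, two inductions, contradiction | Induction along (7) | Two geometric progressions |
| Closed form | Proposed, then normalized | Find the active branch of (7) and solve | Differences of the lower bound |
| Privacy | Direct check, for (4) | Tulap identification, Neyman–Pearson lemma, post-processing | Three atoms in (2) |
| Moments | Mass-moving lemma | Tail integral | Tail integral |

## 5 Additional Related Works

**Tail constraints.** Geng and Viswanath [8] obtain noise lower bounds by testing DP on half-lines, as we do. Awan and Ramasethu [1] prove stochastic minimality for centered noise. D'Oliveira, Médard and Sadeghi [5] solve recurrences of the type (7) on paths. Adding $\eta$ is the usual way to solve an affine recurrence, and it is implicit in the truncation that defines the Tulap distribution [2].

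**One-sided noise.** Case, Honaker and Movahedi [3] propose a symmetric truncated geometric noise centered at the same $\omega$. Feldman, McMillan and Talwar [7] use one-sided noise to mask batch sizes. Harrison and Manurangsi [9] extend [4] to approximate Rényi DP, where they find a numerical gap between additive and general mechanisms.

## 6 Conclusions and Future Work

The smallest one-sided noise for a single release is determined by the DP constraints on half-lines, and adding one constant makes those constraints geometric. We have not addressed the results of [10] on composition, Maximal Leakage or PAC Privacy. It would be interesting to find an equally direct argument for larger sensitivity, where several shifts must be handled at once.

## A Proof of Theorem 1

Since $\delta<1$, we have $\omega\ge1$. Since $1/a<a^{\omega_0-\omega}\le1$, we have $a^{-2}<c\le1$. Put $\eta=\delta/(a-1)$. Equations (3) and (5) give $a^\omega(1+ac)=2+1/\eta$, so the two lines of

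$$t_n=\begin{cases}1+\eta-\eta a^n, & 0\le n\le\omega,\\ \eta\,c\,a^{2\omega+1-n}-\eta, & n\ge\omega\end{cases} \tag{8}$$

agree at $n=\omega$.

**Every admissible $Z$ has $\Pr(Z\ge n)\ge t_n$.** Let $u_n=\eta+\Pr(Z<n)$ and $v_n=\eta+\Pr(Z\ge n)$. Apply the first inequality of (1) to $(-\infty,n+1)$ and the second to its complement. As $\eta+\delta=a\eta$, we get

$$u_{n+1}\le a\,u_n,\qquad v_{n+1}\ge v_n/a.$$

Because $Z\ge0$, we have $u_0=\eta$. Hence $u_n\le\eta a^n$, which is the claim for $n\le\omega$. For $n\ge\omega$,

$$v_n\ge a^{\omega-n}v_\omega\ge a^{\omega-n}(t_\omega+\eta)=t_n+\eta.$$

**$Z^*$ attains the bound.** The differences $q_i=t_i-t_{i+1}$ equal $\delta a^i$ for $i<\omega$ and $\delta ca^{2\omega-i}$ for $i\ge\omega$. Also $t_0=1$, and the choice of $\omega'$ together with $a^{-2}<c\le1$ gives $t_{\omega'}>0\ge t_{\omega'+1}$. So (6) says

$$p_i=q_i\quad(0\le i<\omega'),\qquad p_{\omega'}=t_{\omega'}\in(0,q_{\omega'}].$$

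This is a probability distribution with $\Pr(Z^*\ge n)=(t_n)_+$.

**$Z^*$ is admissible.** Each ratio $q_{i+1}/q_i$ is $a$, $ac$ or $1/a$, and so lies in $[1/a,a]$. The only nonzero term of the first sum in (2) is therefore $p_0=\delta$. In the second sum, only $i=\omega'$ and $i=\omega'-1$ can contribute. The former contributes $t_{\omega'}$. The latter contributes at most $aq_{\omega'}-at_{\omega'}=-at_{\omega'+1}$, which is non-negative. By the second line of (8), the total is at most $t_{\omega'}-at_{\omega'+1}=\delta$.

**Moments.** For admissible $Z$ and $x\ge0$,

$$\Pr(Z\ge x)\ge\Pr(Z\ge\lceil x\rceil)\ge(t_{\lceil x\rceil})_+=\Pr(Z^*\ge x).$$

Integrating against $kx^{k-1}\,dx$ gives $\mathbb E[Z^k]\ge\mathbb E[(Z^*)^k]$. Equality forces the two tails to agree almost everywhere, and hence the two distributions to coincide. ∎

## B Proof of Proposition 1

By (8), $p_{\omega'}=q_{\omega'}$ exactly when $ca^{2\omega-\omega'}=1$. By (5), this means $c\in\{1,1/a\}$. In that case (6) is (4) with $\tilde c=c$ and $N=\omega'$. If $\omega_0$ is an integer, then $c=1$.

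Conversely, an optimal distribution of the form (4) equals (6) by uniqueness, so $N=\omega'$. If $\omega\ge2$, then $\omega<\omega'$, and comparing the masses at $\omega$ gives $\tilde c=c$. Comparing them at $\omega'$ then gives $p_{\omega'}=q_{\omega'}$, so $c\in\{1,1/a\}$. ∎
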